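# The law of the logarithm for kernel estimators of a rough quantile density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiang (1994) stated a law of the logarithm for two kernel estimators of a continuous positive quantile density $q$ under random right censorship. We show that continuity is not enough. For his kernels and bandwidths (roughly $h_n\gg n^{-1/3}$), and for continuous survival and censoring distributions, we find the exact almost sure upper limit of the normalized maximal deviation for every such $q$. This gives a series test that is necessary and sufficient for the law. Xiang's constant is always a lower bound, and the threshold for the law in probability is the modulus of continuity of Brownian motion. Two uncensored examples are solved exactly. For a geometric Brownian $q$ the deviation has a nondegenerate limit distribution. For chirps the law holds in probability, but with polynomial bandwidths it fails almost surely above an explicit amplitude.

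## 1. Introduction

Let $X_1,X_2,\dots$ be i.i.d. survival times with continuous distribution function $F$, quantile function $Q$ and quantile density $q=Q'$. They are censored by an independent i.i.d. sequence $Y_1,Y_2,\dots$ with continuous distribution function $G$, where $G\equiv0$ is allowed. Put $T_i=\min(X_i,Y_i)$. Write $\widehat F_n$ for the Kaplan–Meier estimator, set equal to 1 from $T_{(n)}$ on, and $s_i$ for its jump at $T_{(i)}$. Xiang (1994) studied the estimators

$$
\widehat q_n^{\,*}(t)=-\frac1{h_n^2}\int_0^1\widehat F_n^{-1}(u)K'\Big(\frac{u-t}{h_n}\Big)du,\qquad
\widehat q_n(t)=-\frac1{h_n^2}\sum_{i=1}^nT_{(i)}s_iK'\Big(\frac{\widehat F_n(T_{(i)})-t}{h_n}\Big),
$$

centered at $\bar q_n(t)=\int K(z)q(t+h_nz)\,dz$. Let $J=[c,d]$ with $c<d$, let $\ell_n=\log h_n^{-1}$, and define

$$
\nu_n(t)=q(t)\|K\|_2\Big(\frac{2\ell_n}{nh_n(1-G(Q(t)))}\Big)^{1/2},\qquad
D_n=\sup_{t\in J}\frac{|\widehat q_n^{\,*}(t)-\bar q_n(t)|}{\nu_n(t)}. \tag{1.1}
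$$

His Theorem 2.2 asserts, for either estimator, that

$$
D_n\to1\quad\text{a.s.} \tag{1.2}
$$

whenever $q$ is continuous and positive near $J$. For ordinary densities continuity does suffice; see Stute (1982) and, under censoring, Deheuvels and Einmahl (2000).

For quantile densities it does not. Besides its local noise, the estimator makes a horizontal error: it evaluates $\bar q_n$ at a level that misses $t$ by an amount of order $n^{-1/2}$. This term is lost in Xiang's (2.17), where $q$ is taken outside an integral. If $q(t)=1+|t-t_0|^\alpha$ with $t_0\in J$ and $0<\alpha<1/2$, we shall see that $\limsup D_n=\infty$ a.s.

The purpose of this paper is to determine exactly how far (1.2) extends and what replaces it. We compute $\limsup D_n$ for each individual continuous $q$. The answer is not determined by the order of the modulus of continuity, because the two errors cooperate. The more windows there are on which $\bar q_n$ is steep, the larger the noise that can be found on one of them. In our chirp example the horizontal error has relative size $\lambda$ on about $h_n^{-s}$ windows, and the upper limit is $\max(1,\lambda+\sqrt s)$. We also show that when (1.2) fails in probability, no other estimator obeys a bound of this form both at $F$ and at contiguous alternatives.

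The other exact laws for quantile processes known to us concern smooth distributions, for which the horizontal error is negligible. Deheuvels and Mason (1992) treat increments of the uniform quantile process. Viallon (2007) and Franguridi (2022) assume a continuously differentiable density. Ahidar-Coutrix (2026, Appendix B.6) uses a cusp of order below $1/2$ to spoil the Bahadur–Kiefer rate at one level. The square root of a dimension as the size of the largest noise on a set is familiar from the fast points of Brownian motion [Orey and Taylor (1974); Khoshnevisan, Peres and Xiao (2000)]. The role of sparse scales in our series is analogous to the law of the iterated logarithm along subsequences [Weber (1990)].

The following conditions are assumed throughout.

**(A1)** For some $\varepsilon>0$, $J_\varepsilon=[c-\varepsilon,d+\varepsilon]\subset(0,1)$, $q$ is continuous and positive on $J_\varepsilon$, and $G(Q(d+\varepsilon))<1$.

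**(A2)** $K$ vanishes outside $[-1,1]$, $\int K=1$, and $K'$ is Lipschitz on $\mathbb R$.

**(A3)** $h_n\downarrow0$, $nh_n\uparrow\infty$, $\ell_n/\log\log n\to\infty$ and $\log\log n/(nh_n^3\ell_n)^{1/2}\to0$.

Apart from the continuity of $F$ and $G$ on the whole line, these are among the hypotheses of Xiang's Theorem 2.2. We do not need his Hölder condition on $G$ or the symmetry of $K$. By (A3), $h_n\ge(n\log n)^{-1/3}$ for large $n$, and $h_n$ decreases faster than any power of $1/\log n$.

We write $\|\cdot\|$ and $\|\cdot\|_\varepsilon$ for the supremum norms on $J$ and $J_\varepsilon$, and $\omega_I(f,\cdot)$ for the modulus of continuity of $f$ on $I$, with $\omega=\omega_{J_\varepsilon}$. Put

$$
\psi(h)=(h\log h^{-1})^{1/2},\qquad L_n=(2\log\log n)^{1/2},\qquad e_n=(\ell_n/(nh_n))^{1/2}.
$$

The constant $C$ may change from line to line, all indices are taken large enough, and the subscript of $h_n$ is sometimes dropped.

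Section 2 contains the general results, and Section 3 the two examples.

## 2. Main results

Call the intervals $[ah_n,(a+1)h_n)$, $a\in\mathbb Z$, *cells*. Let $f$ be bounded on a nonempty set $E\subset J$. Take the supremum of $|f|$ over each nonempty intersection of $E$ with a cell, and arrange these numbers as $f_1^*\ge f_2^*\ge\cdots$. Define

$$
\Xi_n(f;E)=\max_k\{f_k^*+r_{n,k}\},\qquad r_{n,k}=(\log k/\ell_n)^{1/2}, \tag{2.1}
$$

and $\Xi_n(f)=\Xi_n(f;J)$. Here $r_{n,k}\le1$ and $\Xi_n(0)\to1$. The functional is increasing in $|f|$ and 1-Lipschitz for the supremum norm. If $E=E_1\cup\dots\cup E_p$, the pigeonhole principle gives

$$
0\le\Xi_n(f;E)-\max_a\Xi_n(f;E_a)\le(\log p/\ell_n)^{1/2}. \tag{2.2}
$$

If $h_n\le h_m\le2h_n$, a cell of either grid meets at most three cells of the other. Hence, uniformly in $f$ and $E$,

$$
\Xi_n(f;E)-\Xi_m(f;E)=O(\ell_n^{-1/2}). \tag{2.3}
$$

**Lemma 2.1.** *Let $Z_n$ be centered continuous Gaussian processes on $J$ whose values at points at least $2h_n$ apart are independent. Suppose that $2\ell_n\operatorname{Var}Z_n(t)\to1$ uniformly in $t$, and that the expected supremum of $|Z_n|$ over a cell tends to 0 uniformly over cells. Let $0<\eta<1$. Then for all $n$ beyond a threshold depending only on $\eta$, $(h_n)$ and these two rates, and for all nonrandom $f$ and $E$,*

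$$
P\Big(\Big|\sup_E|Z_n+f|-\Xi_n(f;E)\Big|>\eta\Big)\le h_n^{\eta^2/20}.
$$

**Proof.** By Borell's inequality, the supremum of $|Z_n|$ over the cell of rank $k$ exceeds $r_{n,k}+\eta$ with probability at most
$$\exp\{-\ell_n(r_{n,k}^2+\eta^2/2)\}=k^{-1}h^{\eta^2/2}.$$
Summing over $k$ bounds the probability of an upward deviation by $(1+\ell_n)h^{\eta^2/2}$.

For the other direction, let $k$ attain the maximum in (2.1) and write $r=r_{n,k}$. If $r\le\eta/2$, choose a point where $|f|\ge f_1^*-\eta/4$. At that point $|Z_n|\le\eta/4$, except with probability at most $h^{\eta^2/17}$.

If $r>\eta/2$, choose in each of the first $k$ cells a point where $|f|\ge f_k^*-\eta/2$. At least $k/3$ of these points are mutually $2h$ apart. At each of them, independently, $Z_n$ has the sign of $f$ and modulus at least $r-\eta/2$ with probability at least
$$\exp\{-\ell_n((r-\eta/2)^2+o(1))\}\ge k^{-1}h^{-\eta^2/8}.$$
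The probability that this happens at none of them is at most $\exp(-h^{-\eta^2/8}/3)$. $\square$

The asymptotic standard deviation of the Kaplan–Meier process at $Q(t)$ is

$$
\sigma(t)=(1-t)\Gamma(t)^{1/2},\qquad \Gamma(t)=\int_0^t\frac{du}{(1-u)^2(1-G(Q(u)))}.
$$

Put $\xi_n(t)=\widehat F_n(Q(t))-t$ and $U_n=\sqrt n\,\xi_n/\sigma$. The size of the horizontal error, in units of $\nu_n$, is measured by the nonrandom function

$$
b_n(t)=\frac{\sigma(t)\bar q_n'(t)}{\sqrt n\,\nu_n(t)}
=-\frac{\sigma(t)\sqrt{1-G(Q(t))}}{\sqrt2\,\|K\|_2\,q(t)}\cdot\frac1{\psi(h_n)}\int K'(z)q(t+h_nz)\,dz. \tag{2.4}
$$

Let $b_{n,1}^*\ge b_{n,2}^*\ge\cdots$ be its ordered cell suprema on $J$. For $y>1$ define

$$
x_j(y)=\min_{2^j\le n<2^{j+1}}\ \min_k\ \frac{y-r_{n,k}}{b_{n,k}^*},\qquad
\Lambda=\inf\Big\{y>1:\sum_je^{-x_j(y)^2/2}<\infty\Big\}, \tag{2.5}
$$

with $1/0=\inf\emptyset=\infty$. Thus $x_j(y)$ is the least $x\ge0$ for which $\Xi_n(xb_n)\ge y$ for some $n$ in the $j$th dyadic block.

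**Theorem 2.2.** *Assume (A1)–(A3). The following statements hold, also when $\widehat q_n$ replaces $\widehat q_n^{\,*}$ in (1.1).*

*(a) With probability 1,*
$$\liminf_{n\to\infty}D_n\ge1\qquad\text{and}\qquad\limsup_{n\to\infty}D_n=\Lambda.$$
*In particular, (1.2) holds if and only if the series in (2.5) converges for every $y>1$.*

*(b) $D_n\to1$ in probability if and only if $\|b_n\|\to0$. The sequence $D_n$ is bounded in probability if and only if $\|b_n\|$ is bounded.*

*(c) If $\|b_n\|$ is bounded, then with probability 1,*
$$D_n-\Xi_n(b_nU_n)\to0\qquad\text{and}\qquad\liminf_{n\to\infty}D_n=1.$$

**Corollary 2.3.** *Assume (A1)–(A3).*

*(a) $\liminf\Xi_n(L_nb_n)\le\Lambda\le\limsup\Xi_n(L_nb_n)$.*

*(b) The law (1.2) holds if $\omega(q,h_n)=o(\psi(h_n)/L_n)$, and in particular if $q$ is Hölder of order $1/2$ on $J_\varepsilon$.*

*(c) If $\omega(q,h)=o(\psi(h))$ as $h\to0$, then $D_n\to1$ in probability. If $\omega_J(q,h)$ is not $o(\psi(h))$, then $D_n$ does not tend to 1 in probability, and $\limsup D_n=\infty$ a.s.*

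The proofs use the strong approximation of Burke, Csörgő and Horváth (1981, 1988); see also Major and Rejtő (1988) and, for $G\equiv0$, Komlós, Major and Tusnády (1975). Since $F$ and $G$ are continuous and both are less than 1 at $Q(d+\varepsilon)$, the data can be defined together with a centered Gaussian process $W(u,n)$, with covariance $\Gamma(u\wedge v)(m\wedge n)$, so that

$$
\|n\xi_n-(1-\cdot)W(\cdot,n)\|_\varepsilon=O(\log^2n)\quad\text{a.s.} \tag{2.6}
$$

The process $W$ is a Brownian sheet with its first coordinate run in the clock $\Gamma$. Set

$$
B_n=\frac{W(\cdot,n)}{\sqrt n},\qquad N_n=\frac{B_n}{\sqrt\Gamma},\qquad
Z_n(t)=\frac{\int K'(z)B_n(t+h_nz)\,dz}{\|K\|_2\,\psi(h_n)\sqrt{2\Gamma'(t)}}.
$$

Each $N_n(t)$ is standard normal, the law of $N_n$ does not depend on $n$, and $\|U_n-N_n\|\to0$ a.s.

The numerator of $Z_n(t)$ equals $-\int K((u-t)/h_n)\,dB_n(u)$. Its supremum over a cell is at most $C$ times the oscillation of $B_n$ over an interval of length $3h_n$. Since $\Gamma'$ is continuous and positive on $J_\varepsilon$, the processes $Z_n$ satisfy the hypotheses of Lemma 2.1.

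We shall compare nearby bandwidths by the inequality

$$
\Big|\int K'(z)\{f(t+hz)-f(t+h'z)\}\,dz\Big|\le C\Big(\frac h{h'}-1\Big)\sup_{|u-t|\le h}|f(u)-f(t)|, \tag{2.7}
$$

valid for $h'\le h\le2h'$. It holds because, with $\rho=h/h'$, the function $K'(z)-\rho K'(\rho z)$ has integral 0, support in $[-1,1]$ and size $O(\rho-1)$.

Let $m_i=\lceil e^{\sqrt i}\rceil$ and $\epsilon_i=m_{i+1}/m_i-1=O(i^{-1/2})$. Given $n$, write $m=m_i$ for the term with $m_i\le n<m_{i+1}$. By (A3),

$$
1\le h_m/h_n\le1+\epsilon_i,\qquad h_{m_i}=O(i^{-a})\ \text{ for every }a>0. \tag{2.8}
$$

**Lemma 2.4.** *With probability 1,*
$$\|B_n\|_\varepsilon=O(L_n),\qquad\omega(B_n,h_m)=O(\psi(h_n)),\qquad\omega(B_n,\log^{-2}n)\to0,$$
$$\|B_n-B_m\|_\varepsilon\to0,\qquad\|Z_n\|=O(1),\qquad\|Z_n-Z_m\|\to0.$$

**Proof.** The standard Brownian bounds give
$$P(\|B_1\|_\varepsilon>x)\le Ce^{-x^2/C},\qquad P(\omega(B_1,\delta)>x\sqrt\delta)\le C\delta^{-1}e^{-x^2/C}.$$
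The third claim follows directly from the Borel–Cantelli lemma.

Put $R_n=(W(\cdot,n)-W(\cdot,m))/(m_{i+1}-m)^{1/2}$. By Lévy's maximal inequality, the same bounds, doubled, hold for the maxima of $\|R_n\|_\varepsilon$ and $\omega(R_n,\delta)$ over $m_i\le n<m_{i+1}$. Take $x$ to be a large multiple of $\sqrt{\log i}$ in the first bound. In the second take $\delta=h_m$ and $x$ a large multiple of $\sqrt{\ell_m}$. By (2.8) the probabilities are summable in $i$. So both $B_m$ and $R_n$ have norm $O(\sqrt{\log i})$ and modulus $O(\psi(h_m))$ at $h_m$.

Now $B_n-B_m=O(\epsilon_i)B_m+O(\sqrt{\epsilon_i})R_n$, with scalar coefficients. Together with (2.7) and (2.8), this gives the remaining claims. $\square$

The next lemma corrects Xiang's (2.17). Its first step and the comparison of the two estimators follow his argument.

**Lemma 2.5.** *With probability 1, uniformly on $J$ and for both estimators,*

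$$
\frac{\widehat q_n^{\,*}-\bar q_n}{\nu_n}=Z_n-b_nN_n+o(1). \tag{2.9}
$$

**Proof.** Summation by parts gives $\widehat q_n^{\,*}(t)=h^{-1}\int K((\widehat F_n(x)-t)/h)\,dx$. We have $\|\xi_n\|_\varepsilon=O(L_n/\sqrt n)=o(h)$, and $\widehat F_n$ is monotone. The integrand therefore vanishes outside $Q([t-2h,t+2h])$. Substituting $x=Q(t+hz)$ and expanding $K$,

$$
\begin{aligned}
\widehat q_n^{\,*}(t)&=\int_{-2}^2K\Big(z+\frac{\xi_n(t+hz)}h\Big)q(t+hz)\,dz\\
&=\bar q_n(t)+\frac1h\int K'(z)(\xi_nq)(t+hz)\,dz+O\Big(\frac{L_n^2}{nh^2}\Big).
\end{aligned}
$$

The remainder is $o(e_n)$ by (A3). By (2.6) we may replace $\xi_n$ by $\zeta_n/\sqrt n$, where $\zeta_n(u)=(1-u)B_n(u)=\sigma(u)N_n(u)$. The cost is $O(\log^2n/(nh))=o(e_n)$.

Over a distance $h$, the product of the increments of $\zeta_n$ and $q$ is $o(\psi(h))$. Since $\int K'=0$,

$$
\int K'(z)(\zeta_nq)(t+hz)\,dz=q(t)\int K'(z)\zeta_n(t+hz)\,dz-h\zeta_n(t)\bar q_n'(t)+o(\psi(h)).
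$$

In the integral on the right, replacing $1-t-hz$ by $1-t$ costs $O(hL_n)=o(\psi(h))$. Dividing by $\sqrt n\,h\,\nu_n(t)$ gives (2.9).

The estimator $\widehat q_n$ is obtained from $\widehat q_n^{\,*}$ by replacing $u$ inside $K'$ with $\bar u=\widehat F_n(\widehat F_n^{-1}(u))\ge u$. We have $s_i\le1/(n-i+1)$, and a positive fraction of the $T_i$ exceed $Q(d+\varepsilon)$. Hence $\bar u-u=O(1/n)$ for $u\le d+\varepsilon/2$. Only $|u-t|\le2h$ contributes to either integral, and $\widehat F_n^{-1}$ is bounded there. Thus $\|\widehat q_n-\widehat q_n^{\,*}\|=O(1/(nh^2))=o(e_n)$. $\square$

To control $b_n$ between the times $m_i$, we must recover smoothness of $q$ from a bound on $b_n$. The factorization used for this is borrowed from local reproducing formulas [Rychkov (2001)].

**Lemma 2.6.** *We have $\|b_n\|\le C\omega(q,h_n)/\psi(h_n)$. Conversely, $\|b_n\|=O(1)$ implies $\omega_J(q,h)=O(\psi(h))$, and $\|b_n\|\to0$ implies $\omega_J(q,h)=o(\psi(h))$.*

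**Proof.** The first claim follows from (2.4) and $\int K'=0$. We prove the converse for $O$; the proof for $o$ is the same.

Let $\mathcal K_hf(t)=\int K(z)f(t+hz)\,dz$ and $\mu(h)=h\|(\mathcal K_hq)'\|$. By hypothesis, $\mu(h_n)=O(\psi(h_n))$. For $h_{n+1}\le h\le h_n$ we have $h_n/h\le1+1/n$, so (2.7) gives $|\mu(h)-\mu(h_n)|\le C/n=o(\psi(h))$. Hence $\mu(h)=O(\psi(h))$ as $h\to0$.

The operators commute, so
$$\mathcal K_h^2-\mathcal K_{h/2}^2=(\mathcal K_h-\mathcal K_{h/2})(\mathcal K_h+\mathcal K_{h/2}),$$
and the first factor annihilates constants. On $[c+h,d-h]$ this gives
$$|\mathcal K_h^2q-\mathcal K_{h/2}^2q|\le C(\mu(h)+\mu(h/2)).$$
On the same interval, $|\mathcal K_h^2q-\mathcal K_hq|\le C\mu(h)$. Now $\mathcal K_h^2q\to q$ as $h\to0$, and $\sum_{a\ge0}\psi(2^{-a}h)=O(\psi(h))$. Telescoping therefore yields $|q-\mathcal K_hq|=O(\psi(h))$ on $[c+h,d-h]$.

It follows that $|q(s)-q(t)|=O(\psi(h))$ for $s,t$ in that interval with $|s-t|\le h$. Applying this to the pairs $c+2^{-a}u$, $c+2^{-a-1}u$ and summing gives $|q(c+u)-q(c)|=O(\psi(u))$. The endpoint $d$ is treated in the same way. $\square$

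**Proof of Theorem 2.2.** Write $S_n=b_nN_n$. By Lemma 2.5, $D_n=\|Z_n-S_n\|+o(1)$ a.s.

*Part (b).* Lemma 2.1 with $f=0$ shows that $\|Z_n\|\to1$ in probability. If $t_n$ maximizes $|b_n|$, then
$$\|b_n\|\,|N_n(t_n)|\le\|S_n\|\le\|b_n\|\,\|N_n\|.$$
Both equivalences follow, since $N_n(t_n)$ is standard normal and $\|N_n\|$ has a fixed law.

*Part (c).* We first pass from $n$ to $m=m_i$. Let $J'=[c+h_m,d-h_m]$ and $J''=J\setminus J'$. By Lemma 2.6, (2.4), (2.7) and (2.8), $|b_n-b_m|\le C\epsilon_i$ on $J'$. Since $\epsilon_iL_n\to0$, Lemma 2.4 gives $\sup_{J'}|S_n-S_m|\to0$.

The set $J''$ meets a bounded number of cells. By Lemma 2.1, (2.8) and the Borel–Cantelli lemma, $\sup_{J''}|Z_m|\to0$. Using also (2.2), (2.3) and Lemma 2.4, we obtain a.s.

$$
\begin{aligned}
D_n&=\max\Big\{\sup_{J'}|Z_m-S_m|,\ \sup_{J''}|S_n|\Big\}+o(1),\\
\Xi_n(S_n)&=\max\Big\{\Xi_m(S_m;J'),\ \sup_{J''}|S_n|\Big\}+o(1).
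\end{aligned} \tag{2.10}
$$

The processes $Z_m$ and $S_m$ are dependent. We deal with this by a union bound over the possible local values of $N_m$. Split $J'$ into $p=\lceil\log^2m\rceil$ equal intervals $E$, and let $\mathcal X=\{a/p:a\in\mathbb Z,\ |a|\le p^2\}$. There are $O(i^3)$ pairs $(E,x)$ with $x\in\mathcal X$. Lemma 2.1 and (2.8) therefore give

$$
\max_{E,x}\Big|\sup_E|Z_m-xb_m|-\Xi_m(xb_m;E)\Big|\to0\quad\text{a.s.}
$$

By Lemma 2.4 there are random $x_E\in\mathcal X$ with $\max_E\sup_E|N_m-x_E|\to0$. As $b_m$ is bounded,

$$
\sup_{J'}|Z_m-S_m|=\max_E\Xi_m(S_m;E)+o(1)=\Xi_m(S_m;J')+o(1).
$$

The last step uses (2.2) and $\log p=o(\ell_m)$. With (2.10) and $\|U_n-N_n\|\to0$, this proves the first assertion.

It follows that $1-o(1)\le D_n\le1+C\|N_n\|+o(1)$. The variable $\liminf\|N_n\|$ is a.s. constant by the zero–one law. The constant is 0, because $P(\|N_n\|\le\eta)$ is positive and independent of $n$ for each $\eta>0$. Hence $\liminf D_n=1$.

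*Part (a), the lower limit.* For every continuous $q$, Lemma 2.6 gives $\|b_n\|=o(1/\psi(h))$. By Lemma 2.4, $S_n(t)$ is then uniformly within $o(1)$ of
$$\widetilde S_n(t)=b_n(t)\Gamma(t)^{-1/2}B_n(t-h).$$
Visit the points $t=c,c+2h,c+4h,\dots$ of $J$ in order. The path of $B_n$ up to $t-h$ determines $\widetilde S_n(t)$ and the values of $Z_n-\widetilde S_n$ at all earlier points, and it is independent of $Z_n(t)$. Given that path, the probability that $|Z_n(t)-\widetilde S_n(t)|\ge1-\eta$ is at least $P(Z_n(t)\ge1-\eta)\ge h^{1-\eta}$.

So all the points fail with probability at most $\exp(-h_n^{-\eta}/C)$. This is summable in $n$ by (A3), and $\liminf D_n\ge1$ a.s.

*Part (a), the upper limit.* We need the following fact. Let $n_j\in[2^j,2^{j+1})$, $t_j\in J$ and $x_j\in[0,\infty]$ be nonrandom, and let $0<\theta<1$. Then

$$
\sum_je^{-x_j^2/2}=\infty\quad\Longrightarrow\quad|N_{n_j}(t_j)|\ge\theta x_j\ \text{ infinitely often, a.s.} \tag{2.11}
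$$

To see this, choose an integer $a$ with $1-2^{1-a}>\theta^2$, and let $\mathcal G_j$ be generated by $W(\cdot,n)$, $n\le2^{j+1}$. Given $\mathcal G_{j-a}$, the variable $N_{n_j}(t_j)$ is normal with variance at least $1-2^{1-a}$. Whatever its conditional mean, the event in (2.11) has conditional probability at least $C^{-1}e^{-x_j^2/2}$. Now apply the conditional Borel–Cantelli lemma along a residue class modulo $a$ on which the series diverges.

Suppose first that $\|b_n\|$ is unbounded. Taking $k=1$ in (2.5) shows that $\liminf x_j(y)=0$ for every $y$, so $\Lambda=\infty$. Choose $n_j$ and $t_j$ with $|b_{n_j}(t_j)|\to\infty$ along an infinite set of $j$. Apply (2.11) with $x_j=1$ on that set and $x_j=\infty$ elsewhere. Since $\|Z_n\|=O(1)$, we get $\limsup D_n=\infty$.

Now let $\|b_n\|$ be bounded. By part (c) it suffices to show that $\limsup\Xi_n(S_n)=\Lambda$.

Suppose that the series converges at $y$, and let $y'>y$. From (2.5),

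$$
x_j(y')\ge(y'/y)\,x_j(y). \tag{2.12}
$$

If $\Xi_n(S_n)\ge y'$ for some $n$ in the $j$th block, then $M_j=\max_{2^j\le n<2^{j+1}}\|N_n\|$ is at least $x_j(y')$. By the scaling of $W$, the expectations $EM_j$ are bounded. Borell's inequality and (2.12) give
$$P(M_j\ge x_j(y'))\le Ce^{-x_j(y)^2/2}.$$
This is summable, and so $\limsup\Xi_n(S_n)\le\Lambda$ a.s.

Suppose instead that the series diverges at $y>1$, and write $x_j=x_j(y)$. When $x_j<\infty$, choose $n_j$ in the $j$th block with $\Xi_{n_j}(x_jb_{n_j})=y$. Split $J$ into $\lceil\log^2n_j\rceil$ equal intervals. By (2.2), one of them, a nonrandom interval $E_j$, satisfies
$$\Xi_{n_j}(x_jb_{n_j};E_j)\ge y-o(1).$$
Pick $t_j\in E_j$. By (2.11) and Lemma 2.4, infinitely often $|N_{n_j}|\ge\theta x_j-o(1)$ on all of $E_j$. For these $j$,

$$
\Xi_{n_j}(S_{n_j})\ge\Xi_{n_j}(\theta x_jb_{n_j};E_j)-o(1)\ge\theta y-o(1).
$$

Let $\theta\uparrow1$ and $y\uparrow\Lambda$. If $\Lambda=1$, the required bound is already given by the lower limit. $\square$

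**Proof of Corollary 2.3.** If $y'>y>\limsup\Xi_n(L_nb_n)$, then $x_j(y)\ge L_{2^j}$ for large $j$, and the series converges at $y'$ by (2.12). If $1<y<\liminf\Xi_n(L_nb_n)$, then $x_j(y)\le L_{2^j}$ for large $j$, and the series diverges at $y$. This proves (a).

Under the hypothesis of (b), Lemma 2.6 gives $L_n\|b_n\|\to0$, so $\Lambda=1$. The Hölder case is included because $L_n^2=o(\ell_n)$.

For (c), the statements in probability follow from Lemma 2.6 and Theorem 2.2(b). If $\|b_n\|\not\to0$, then for each $y$ the numbers $x_j(y)$ are bounded along a subsequence, so $\Lambda=\infty$. $\square$

We next show that the failure in probability cannot be cured by changing the estimator. Let $g$ equal $1/(c-\varepsilon)$ to the left of $Q(J_\varepsilon)$, 0 on it, and $-1/(1-d-\varepsilon)$ to its right. For small $\theta$ put $dF_\theta=(1+\theta g)\,dF$, and let $P_\theta$ be the corresponding law of the data.

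Then $F_\theta=F+\theta$ on $Q(J_\varepsilon)$. Near $J$, the quantile density of $F_\theta$ is therefore $q(\cdot-\theta)$, and its smoothed version is $\bar q_n(\cdot-\theta)$.

**Theorem 2.7.** *Assume (A1)–(A3), and suppose that $D_n$ does not tend to 1 in probability. For every $M<\infty$ there is an $x>0$ such that no sequence of estimators $\widetilde q_n$ satisfies*
$$P_{\theta_n}\big(\|\widetilde q_n-\bar q_n(\cdot-\theta_n)\|\le Me_n\big)\to1$$
*both for $\theta_n=0$ and for $\theta_n=x/\sqrt n$.*

**Proof.** This is Le Cam's two-point argument. By Theorem 2.2(b), there is a $\delta>0$ with $\|\bar q_n'\|\ge\delta\sqrt n\,e_n$ along a subsequence. Take $x=3M/\delta$ and $\theta_n=x/\sqrt n$. The function $\bar q_n'$ has Lipschitz constant $O(h^{-2})$, and $1/(nh^2)=o(e_n)$. So along the subsequence, eventually
$$\|\bar q_n(\cdot-\theta_n)-\bar q_n\|>2Me_n,$$
and the two events in the theorem are disjoint.

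The likelihood ratio of the uncensored samples has second moment at most $(1+Cx^2/n)^n\le e^{Cx^2}$. By the Cauchy–Schwarz inequality, events whose $P_0$-probability tends to 0 also have $P_{\theta_n}$-probability tending to 0. Hence the two probabilities cannot both tend to 1. $\square$

## 3. Examples at the critical smoothness

In this section $G\equiv0$ and $Q(t)=\int_0^tq$, so that $\sigma^2(t)=t(1-t)$. We continue to assume (A2) and (A3).

The first example lies on the boundary for the law in probability. Let $\alpha_n=\sqrt n\,\xi_n$, which is now the uniform empirical process.

**Theorem 3.1.** *Let $\beta>0$ and $q=e^{\beta V}$, where $V$ is a fixed path of standard Brownian motion on $[0,1]$. For almost every path,*

$$
\frac{D_n}{(1+\beta^2\|\alpha_n\|^2)^{1/2}}\to1\quad\text{a.s.}
$$

*Consequently $D_n$ converges in distribution to $(1+\beta^2\|B\|^2)^{1/2}$, where $B$ is a Brownian bridge.*

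**Proof.** Write each $X_i$ as $Q$ of a uniform variable, and take these variables and $W$ independent of $V$. By Fubini's theorem it suffices to argue under the joint law. Put

$$
Z_n^V(t)=\frac{\int K'(z)V(t+h_nz)\,dz}{\sqrt2\,\|K\|_2\,\psi(h_n)}.
$$

Lévy's modulus of continuity and (2.7) give $\|Z_n^V\|=O(1)$ and $\|Z_n^V-Z_m^V\|=O(\epsilon_i)$. Expanding the exponential in (2.4) gives $b_n=-\beta\sigma Z_n^V+O(\psi(h_n))$. With $\zeta_n=\sigma N_n$, Lemmas 2.4 and 2.5 now yield

$$
D_n=\|Z_m+\beta\zeta_mZ_m^V\|+o(1).
$$

Split $J$ into $p=\lceil\log^2m\rceil$ equal intervals $E$, and let $\mathcal X$ be as before. Then $\Xi_m(0;E)\to1$ uniformly in $E$. The processes $(Z_m+xZ_m^V)/\sqrt{1+x^2}$ satisfy the hypotheses of Lemma 2.1 uniformly in $x$. By (2.8) and a union bound, a.s.
$$\sup_E|Z_m+xZ_m^V|=(1+o(1))\sqrt{1+x^2}$$
uniformly in $E$ and $x\in\mathcal X$.

On each $E$, the function $\beta\zeta_m$ is uniformly within $o(1)$ of a point of $\mathcal X$. Hence $D_n=(1+o(1))(1+\beta^2\|\zeta_m\|^2)^{1/2}$. Finally, $\|\zeta_m-\alpha_n\|\to0$ by (2.6) and Lemma 2.4. $\square$

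The second example lies on the boundary for the almost sure law. Fix $t_0\in(c,d)$, $0<s<1$ and $A>0$, and put

$$
\gamma=\frac s{1-s},\qquad r(u)=\frac{u^{1+\gamma}}\gamma,\qquad w(r)=\Big(\frac{r\log r^{-1}}{\log\log r^{-1}}\Big)^{1/2}.
$$

Let $q=1$ on $[0,t_0]$, and let $q$ be positive and smooth on $(t_0,1]$, with

$$
q(t_0+u)=1+A\,w(r(u))\sin(u^{-\gamma})\qquad\text{for small }u>0. \tag{3.1}
$$

The local frequency of the sine is $1/r(u)$. Write $\widehat K(\tau)=\int K(z)e^{-\mathrm i\tau z}dz$ and

$$
\lambda=\frac{A\sqrt{t_0(1-t_0)}}{\|K\|_2}\ \max_{\tau>0}\sqrt\tau\,|\widehat K(\tau)|.
$$

**Theorem 3.2.** *Let $q$ be given by (3.1), and suppose also that $\log\ell_n\sim\log\log n$, as for $h_n=(\log n/n)^{1/5}$. Then $D_n\to1$ in probability, whereas*

$$
\limsup_{n\to\infty}D_n=\max(1,\lambda+\sqrt s)\quad\text{a.s.}
$$

*Thus (1.2) holds if and only if $\lambda\le1-\sqrt s$.*

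**Proof.** Put $I_n(u)=|\int K'(z)q(t_0+u+hz)\,dz|/w(h)$. By (2.4), uniformly for $t=t_0+u\in J$,

$$
L_n|b_n(t)|=(1+o(1))\frac{\sigma(t)}{q(t)\|K\|_2}I_n(u).
$$

Define $u_n$ by $r(u_n)=h_n$. Then $u_n\to0$, and $u_n/h_n$ is a constant multiple of $h_n^{-s}$. Near 0, $w$ is increasing and regularly varying of index $1/2$, and $w(r)/r$ is decreasing.

Fix $M>2$. If $u\le u_n/M$, then $|q-1|\le Aw(r(2u_n/M))$ on the window of integration. If $u\ge Mu_n$, then $|q'|\le Cw(r_1)/r_1$ on that window, where $r_1=r(Mu_n/2)$. In both cases $I_n(u)\le CM^{-1/2}$ for large $n$, with $C$ independent of $M$.

For $u_n/M\le u\le Mu_n$ put $\tau=h/r(u)$. Across the window the amplitude in (3.1) is $(1+o(1))A\,w(h)/\sqrt\tau$, and the phase is $u^{-\gamma}-\tau z+O(h/u_n)$. Therefore, uniformly in this range,

$$
I_n(u)=A\sqrt\tau\,\big|\operatorname{Re}\{e^{\mathrm iu^{-\gamma}}\widehat K(\tau)\}\big|+o(1).
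$$

For large $M$, any fixed neighborhood of a maximizer of $\sqrt\tau|\widehat K(\tau)|$ corresponds to a range of $u$ whose length is of order $u_n$. There the phase completes a period over every distance $Ch$.

It follows that $L_n\|b_n\|\to\lambda$. It also follows that, for each $0<v<\lambda$, the number of cells on which the supremum of $L_n|b_n|$ exceeds $v$ lies between two constant multiples of $h_n^{-s}$. By (2.1),
$$\Xi_n(L_nb_n)\to\max(1,\lambda+\sqrt s).$$
Theorem 2.2 and Corollary 2.3(a) complete the proof. $\square$

**Remark.** Together with the cusp of Section 1, these examples show that every value in $[1,\infty]$ occurs as $\limsup D_n$. For $s>1/2$ the amplitude in (3.1) is $o(u)$, so $Q$ is twice differentiable on $J_\varepsilon$, although $Q''$ is unbounded. Hence Theorem 2.3 of Xiang (1994), stated there without proof for twice differentiable $Q$, also fails as written. His application to optimal bandwidths assumes $q\in C^2$ and is unaffected, by Corollary 2.3(b).
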